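# A SHORT CONVERGENCE PROOF FOR HAUGAZEAU'S METHOD WITH BREGMAN DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Bauschke and Combettes on the strong convergence of a Haugazeau-type method to the Bregman projection onto a countable intersection of closed convex sets in a reflexive Banach space. The hypotheses are theirs (a sequentially consistent Legendre function, a feasible point interior to its domain, and a demiclosedness-type condition), except that the restriction on the order in which the sets are used is relaxed. The proof rests on one chain of inequalities and a single weak cluster point.

## 1. Problem statement

Let $\mathcal X$ be a reflexive real Banach space and let $f\colon\mathcal X\to\left]-\infty,+\infty\right]$ be convex, lower semicontinuous (l.s.c.), and Gâteaux differentiable on $U=\operatorname{int}\operatorname{dom}f\neq\varnothing$. Assume that $f$ is Legendre in the sense of [1, Def. 5.2]. The only part of that definition needed below is that $\partial f$ is single-valued on its domain. Write

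$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle\in[0,+\infty]\qquad(x\in\mathcal X,\ y\in U)\tag{1.1}$$

for the Bregman distance. The data are a point $x_0\in U$ and countably many closed convex sets $(S_i)_{i\in I}$ that have a common point in $U$. The problem is to

$$\text{minimize } D(\cdot,x_0)\ \text{ over }\ S=\overline{\operatorname{dom}}\,f\cap\bigcap_{i\in I}S_i.\tag{1.2}$$

Its unique solution is denoted by $P_Sx_0$.

For metric projections in Hilbert space, Haugazeau [9] solved this problem by repeatedly projecting $x_0$ onto the intersection of two half-spaces; see [4, 6, 7] for later developments. Bauschke and Combettes extended the method to (1.2) and proved its strong convergence [5, Thm. 4.7]. Their proof shows that every weak cluster point of the orbit is feasible and hence equal to $P_Sx_0$. It deduces that the whole orbit converges weakly, and then uses convergence of the values of $f$ to obtain $D(x_n,P_Sx_0)\to0$. This analysis is reused in [8, Prop. 2.5], and its Hilbert space form appears in [10, Thm. 3.1]. The treatment of related Bregman schemes by Reich and Sabach [12] also goes through the feasibility of all weak cluster points.

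The proof given here estimates $D(P_Sx_0,x_n)$ instead, with the arguments in the opposite order. One of the two half-spaces bounds this quantity by the gap $D(P_Sx_0,x_0)-D(x_n,x_0)$, through the same inequality that bounds the steps of the method. The gap is monotone, so one feasible weak cluster point forces it to zero. The passage from weak to strong convergence is therefore no longer needed. Since we are free to choose the cluster point, the sets need only be used regularly near some infinite set of iterations.

The induction and the step estimates below come from [5, Props. 3.3 and 3.4], and the shifting of a subsequence comes from the proof of [5, Thm. 4.7]. Monotone objective values are a standard tool for outer approximation methods [6]. When all past half-spaces are retained, so that the approximating sets are nested, they are combined with a cluster point in [11, Thm. 3.3] and with a Cauchy estimate in [3, Lemma 3.5]. Those two arguments use nestedness, which is not available here.

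Section 2 recalls the definitions and, for completeness, proves the known facts about projections that we need. Section 3 contains the theorem and its proof. Section 4 applies it to projections taken in random order.

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Besides weak compactness and Hahn–Banach separation, only the following textbook facts are used [13]. A proper l.s.c. convex function $g$ on $\mathcal X$ is weakly l.s.c. and continuous on $\operatorname{int}\operatorname{dom}g$. If $q$ minimizes $g$ over a convex set $C$ that meets $\operatorname{int}\operatorname{dom}g$, then some $v^*\in\partial g(q)$ satisfies $\langle y-q,v^*\rangle\ge0$ for all $y\in C$ (the sum rule).

## 2. Preliminaries

### 2.1. Half-spaces

For $x,u\in U$, let

$$H(x,u)=\{y\in\mathcal X\mid\langle y-u,\nabla f(x)-\nabla f(u)\rangle\le0\}.$$

For $y\in U$, expanding (1.1) shows that the pairing in this definition equals $D(y,u)+D(u,x)-D(y,x)$. Hence

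$$(\forall y\in U)\qquad y\in H(x,u)\iff D(y,u)+D(u,x)\le D(y,x).\tag{2.1}$$

**Definition 2.1** ([2]). The class $\mathfrak B$ consists of the operators $T\colon\mathcal X\to2^{\mathcal X}$ with $\operatorname{ran}T\subset\operatorname{dom}T=U$ such that $\operatorname{Fix}T\subset H(x,u)$ whenever $u\in Tx$. Here $\operatorname{Fix}T=\{x\mid x\in Tx\}$.

### 2.2. $D$-projections

The next hypothesis, known as sequential consistency, is [5, Condition 4.3(ii)].

**Condition 2.2.** If $(y_n)$ and $(z_n)$ are sequences in $U$, $(z_n)$ is bounded, and $D(y_n,z_n)\to0$, then $y_n-z_n\to0$.

The following lemma is known [1, Lemma 7.3 and Cor. 7.9]. It makes the algorithm meaningful, and under Condition 2.2 it has a short direct proof.

**Lemma 2.3.** *Suppose that Condition 2.2 holds and let $w\in U$. Then:*

(i) *The lower level sets of $D(\cdot,w)$ are bounded.*

(ii) *If $C$ is closed and convex and meets $U$, then $D(\cdot,w)$ has a unique minimizer $P_Cw$ over $C$. Moreover, $P_Cw\in U$ and $C\subset H(w,P_Cw)$.*

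*Proof.* (i): Suppose that $D(y_n,w)\le\eta<+\infty$ and $1<\|y_n-w\|\to+\infty$. By convexity, the points $v_n=w+(y_n-w)/\|y_n-w\|$ lie in $U$ and satisfy $D(v_n,w)\le\eta/\|y_n-w\|\to0$. Since $\|v_n-w\|=1$, this contradicts Condition 2.2.

(ii): Minimizers exist by (i), reflexivity, and weak lower semicontinuity. Let $q$ be any of them. The sum rule gives $q^*\in\partial f(q)$ such that $\langle y-q,\nabla f(w)-q^*\rangle\le0$ for all $y\in C$. If $q\notin U$, separation gives $v^*\ne0$ with $\langle\cdot-q,v^*\rangle\le0$ on $\overline U\supset\operatorname{dom}f$. Then $q^*+v^*$ is a second element of $\partial f(q)$, which is impossible. Thus $q\in U$, $q^*=\nabla f(q)$, and $C\subset H(w,q)$. Any other minimizer $q'$ also lies in $U$, and (2.1) gives $D(q',q)\le D(q',w)-D(q,w)=0$. Condition 2.2, applied to constant sequences, yields $q'=q$. $\square$

## 3. Main result

The method is that of [5, Algorithm 4.1].

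**Algorithm 3.1.** *Given $x_n$, choose an index $\mathrm i(n)\in I$, an operator $T_n\in\mathfrak B$ with $S_{\mathrm i(n)}\cap U\subset\operatorname{Fix}T_n$, and a point $u_n\in T_nx_n$. Put*

$$E_n=H(x_0,x_n)\cap H(x_n,u_n)\quad\text{and}\quad x_{n+1}=P_{E_n}x_0.$$

**Condition 3.2.** There are an infinite set $K\subset\mathbb N$ and positive integers $(M_i)_{i\in I}$ such that, for each $i\in I$,

$$i\in\{\mathrm i(k),\dots,\mathrm i(k+M_i-1)\}\quad\text{for all but finitely many }k\in K.$$

**Condition 3.3.** If $x_{n+1}-x_n\to0$ and $u_n-x_n\to0$, and if $(p_n)$ is a strictly increasing sequence in $\mathbb N$ with $\mathrm i(p_n)\equiv i$ and $x_{p_n}\rightharpoonup x$, then $x\in S_i$.

**Remark 3.4.** Condition 3.3 is [5, Condition 4.4], required only of the orbit under consideration. Condition 4.3(i) of [5] implies Condition 3.2 with $K=\mathbb N$. The theorem below therefore contains [5, Thm. 4.7].

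**Theorem 3.5.** *In the setting of Section 1, suppose that Condition 2.2 holds. Then Algorithm 3.1 is well defined, and every orbit that satisfies Conditions 3.2 and 3.3 converges strongly to $P_Sx_0$.*

*Proof.* Set $h=D(\cdot,x_0)$ and $\bar x=P_Sx_0\in U$. Suppose that $x_n\in U$ and $\bar x\in H(x_0,x_n)$, as is the case for $n=0$. Then $u_n\in U$ and $\bar x\in\operatorname{Fix}T_n\subset H(x_n,u_n)$, so $\bar x\in E_n\cap U$. By Lemma 2.3(ii), $x_{n+1}$ exists in $E_n\cap U$ and $\bar x\in E_n\subset H(x_0,x_{n+1})$. By induction, the orbit is well defined, and both $x_{n+1}$ and $\bar x$ lie in $E_n\cap U$ for every $n$.

Applying (2.1) to the two half-spaces that form $E_n$ gives

$$(\forall y\in E_n\cap U)\qquad 0\le D(u_n,x_n)\le D(y,x_n)\le h(y)-h(x_n).\tag{3.1}$$

The choices $y=x_{n+1}$ and $y=\bar x$ show that $h(x_n)$ increases to a limit $\ell\le h(\bar x)$. In particular, $(x_n)$ is bounded by Lemma 2.3(i). For $y=x_{n+1}$ the right-hand side of (3.1) tends to $0$, so Condition 2.2 yields $x_{n+1}-x_n\to0$ and $u_n-x_n\to0$.

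Choose $k_0<k_1<\cdots$ in $K$ such that $(x_{k_n})$ converges weakly, say to $x$. Given $i\in I$, Condition 3.2 and the pigeonhole principle provide $j\in\{0,\dots,M_i-1\}$ such that $\mathrm i(k_n+j)=i$ for infinitely many $n$. Since $x_{n+1}-x_n\to0$, we also have $x_{k_n+j}\rightharpoonup x$, and Condition 3.3 gives $x\in S_i$. Moreover, $h(x)\le\ell<+\infty$ by weak lower semicontinuity. Hence $x\in S$, and $h(\bar x)\le h(x)\le\ell$.

Thus $\ell=h(\bar x)$, and (3.1) with $y=\bar x$ gives $D(\bar x,x_n)\le\ell-h(x_n)\to0$. By Condition 2.2, $x_n\to\bar x$. $\square$

**Remark 3.6.** Several ingredients of [5] have no counterpart in this proof:

- the characterization of $D$-convergence by weak convergence and convergence of function values [5, Prop. 2.2(ii)];
- the identification of all weak cluster points and the weak convergence of the full orbit [5, Prop. 3.4(v)];
- the closures of the fixed point sets and the density lemma used to handle them [5, Condition 3.2 and Lemma 4.6].

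The first two are replaced by the last two lines of the proof. The third is avoided by following only the point $\bar x$, which lies in $U$, instead of the whole set $S$. We do not reprove the auxiliary result [5, Thm. 3.6], which gives $D$-convergence without Condition 2.2.

## 4. Application

Suppose that the indices are drawn independently from a fixed distribution charging every point of $I$. If $I$ has at least two elements, then almost surely there are arbitrarily long runs of a single index, so [5, Condition 4.3(i)] fails. Condition 3.2 still holds.

**Corollary 4.1.** *In the setting of Section 1, suppose that Condition 2.2 holds. Let $(\mathrm i(n))_{n\in\mathbb N}$ be independent, identically distributed random indices that take each value in $I$ with positive probability. Run Algorithm 3.1 with the $D$-projectors $T_n=P_{S_{\mathrm i(n)}}$. Then $x_n\to P_Sx_0$ almost surely.*

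*Proof.* By Lemma 2.3(ii), each $P_{S_i}$ belongs to $\mathfrak B$ and has fixed point set $S_i\cap U$. Condition 3.3 holds as in [5, Cor. 5.2]: its premises give $S_i\ni u_{p_n}\rightharpoonup x$, and $S_i$ is weakly closed.

List $I$ as $(j_m)_{m\in\mathbb N}$, with repetitions if necessary. By the second Borel–Cantelli lemma, applied to disjoint blocks of indices, almost surely each word $(j_0,\dots,j_m)$ occurs infinitely often in $(\mathrm i(n))$. On this event, choose $k_0<k_1<\cdots$ such that $\mathrm i(k_m+l)=j_l$ for $0\le l\le m$. Then Condition 3.2 holds with $K=\{k_m\mid m\in\mathbb N\}$ and $M_i=1+\min\{l\mid j_l=i\}$, and Theorem 3.5 applies. $\square$

**Remark 4.2.** For the metric distance in a separable Hilbert space, Madariaga [10, Thm. 4.3] has obtained almost sure convergence by a different argument, which also covers blocks of operators and uncountable families.
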